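# A Short Proof of the Regret-Parity Guarantee for Revenue Management with Nonstationary Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shi, Qin and Hua showed that, in two-class admission control of a single resource over a finite horizon, the regret-parity policy incurs at most twice the expected regret of an optimal policy. Demands may be nonstationary and correlated, provided that the firm's decisions do not affect them. We give a short proof of this theorem in the same generality. It consists of an exchange argument that moves one unit of inventory, followed by a backward induction. The same induction, with a different exchange, proves their multi-class extension, in which all policies obey a fairness constraint.

*Key words:* admission control; revenue management; regret minimization; cost balancing; dynamic programming

## 1. Introduction

We revisit the admission control problem of Zhang et al. [5]. A firm sells $M$ units over $T$ periods to customers who pay either a high or a low fare, and it must accept or reject each low-fare customer on arrival. The regret of a policy is the revenue it loses relative to a clairvoyant who knows all arrivals in advance. The *regret-parity* policy randomizes each decision so that the expected regret from accepting equals the expected regret from rejecting. The main theorem of [5] states that its expected total regret is at most twice that of an optimal policy, for any demand process that is unaffected by the decisions.

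### 1.1. Main Results and Contributions

Our contribution is a simpler proof of this theorem (Theorem 1). The idea is to measure each randomized decision against two benchmarks at the same state. Let $z$ be the common value of the two balanced regrets. Against the clairvoyant, the decision loses exactly $2z$ in expectation. Against the optimal policy it loses at most $z$, because only one of the two actions can be a mistake for that policy, and an exchange of one unit bounds the cost of the mistake (Lemma 1). A backward induction adds up these losses (Lemma 2).

The proof in [5] follows the inventory trajectories of the two policies side by side. It needs two propositions on regret accounting, a stopping time, a random partition of the periods into three sets, and four lemmas. Our proof uses none of these, and apart from the Bellman equation it relies on no outside result.

We also reprove the multi-class theorem of [5], in which policies and hindsight continuations are required to be fair (Theorem 2). Only the exchange argument has to change.

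### 1.2. Relevant Literature

**Cost balancing.** The model, the policy, the definition of the regret of a decision, and both theorems are due to Zhang et al. [5]. We know of no other proof of these theorems. The balancing principle, and its analysis by a partition of the periods, come from Levi et al. [2]. Truong [3] proves a factor of two for a look-ahead inventory policy by a different route, using invariants on its performance relative to an optimal policy.

**Regret and Bellman inequalities.** Charging each decision with the drop in hindsight value that it causes appears in [5], and was developed for general decision processes by Vera and Banerjee [4] as compensated coupling. Our identity (3) is one step of that accounting. Adding up one-step losses in a value function is standard (see, e.g., Kakade and Langford [1]), as is bounding the value of a unit by letting one policy imitate another. J. Zhang [6] bounds the optimal regret of the multi-secretary problem from below by constructing functions that satisfy Bellman inequalities. In that language, we show that half the expected regret of the regret-parity policy is such a function.

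### 1.3. Organization

We describe the model in §2 and the regret of a single decision in §3. The two-class theorem is proved in §4 and the multi-class theorem in §5. We conclude in §6. The Appendix contains the exchange argument for the multi-class model.

## 2. Two-Class Problem Formulation

The firm starts with $M$ units and cannot replenish them. In each period $t=1,\ldots,T$, at most one customer arrives and requests one unit. A Class-$i$ customer pays $r_i$, where $r_1\ge r_2\ge 0$. Rejected customers are lost, and leftover units are worthless. Class-1 customers are accepted while stock lasts.

The information set $f_t$ contains the requests in periods $[1,t]$ and any external information observed so far. Its evolution is arbitrary, except that decisions do not influence it. A feasible policy decides in period $t$ using $f_t$, its earlier decisions, and possibly random coins that are independent of this evolution.

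Let $W(\pi)$ be the total revenue of a policy $\pi$. The clairvoyant policy $\pi^*$ serves the $M$ highest fares, or all customers if there are fewer. The regret of $\pi$ is
$$\mathcal R(\pi)=W(\pi^*)-W(\pi).$$
An optimal policy $\pi^o$ is a feasible policy that maximizes $\mathbb E[W(\pi)]$, or equivalently minimizes $\mathbb E[\mathcal R(\pi)]$.

### 2.1. Dynamic Programming Formulation

A *state* in period $t$ consists of $f_t$ and the decisions made before $t$. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given the state, and suppress the state from the notation. Relations between conditional quantities hold almost surely.

The decision is $\alpha=1$ for a sale and $\alpha=0$ otherwise. A state is *active* if both decisions are allowed, and *passive* if only one is. With two classes, a state is active exactly when a Class-2 customer is present and stock remains.

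Let $V$ be the largest expected revenue over $[t,T]$ that a feasible policy can earn from the state. Let $V_\alpha$ be the same quantity when the current decision is $\alpha$. At an active state the Bellman equation reads
$$V=\max\{V_0,V_1\}. \tag{1}$$

## 3. Regret of Acceptance and Rejection

Let $W^*$ be the largest revenue over $[t,T]$ attainable from the state in hindsight, and let $W^*_\alpha$ be the same quantity when the current decision is $\alpha$. Put $H=\mathbb E_t[W^*]$ and $H_\alpha=\mathbb E_t[W^*_\alpha]$. At an active state, the expected regrets of acceptance and rejection are, respectively,
$$a=\mathbb E_t\big[(W_0^*-W_1^*)^+\big],\qquad b=\mathbb E_t\big[(W_1^*-W_0^*)^+\big]. \tag{2}$$
Since $W^*=\max\{W_0^*,W_1^*\}$, we have
$$H=H_1+a=H_0+b. \tag{3}$$

Suppose that $x\ge1$ units remain. Let $A^1$ count the Class-1 customers in $(t,T]$, and let $A^{1,2}$ count all customers in $(t,T]$. In hindsight, accepting earns $r_2$ and gives up the $x$th highest future fare. That fare is $r_1$ if $A^1\ge x$, zero if $A^{1,2}<x$, and $r_2$ otherwise. Hence
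$$a=(r_1-r_2)\,\mathbb P_t(A^1\ge x),\qquad b=r_2\,\mathbb P_t(A^{1,2}<x). \tag{4}$$
These are the expected regrets used in [5, §§3–4].

## 4. The Regret-Parity Policy

### 4.1. Policy Description

At an active state, the regret-parity policy $\tilde\pi$ accepts with a probability $\theta\in[0,1]$ such that
$$\theta a=(1-\theta)b=:z. \tag{5}$$
If $a=b=0$, any $\theta$ may be used. Let $U$ be the expected revenue of $\tilde\pi$ over $[t,T]$ from the state. Let $U_\alpha$ be the same quantity when the current decision is $\alpha$ and $\tilde\pi$ is followed afterwards.

### 4.2. Performance Analysis

We first show that a decision costs an optimal policy no more than its expected regret.

**Lemma 1.** *At every active state of the two-class model,*
$$V_0-V_1\le a\qquad\text{and}\qquad V_1-V_0\le b. \tag{6}$$

*Proof.* Let $\sigma$ be a policy that rejects now and attains $V_0$. Accept instead, and then copy the sales of $\sigma$, skipping its first Class-2 sale or its $x$th sale, whichever comes first (if either occurs). This uses at most $x$ units in all. We gain $r_2$ now. The skipped sale is worth at most $r_2$ unless $\sigma$ sells all $x$ units to Class 1, which requires $A^1\ge x$. So we lose at most $(r_1-r_2)\mathbf 1(A^1\ge x)$.

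Next, let $\sigma$ be a policy that accepts now and attains $V_1$. Reject instead, copy the later sales of $\sigma$, and sell the spare unit to the first customer whom $\sigma$ turns away. There is such a customer if $A^{1,2}\ge x$, because $\sigma$ has only $x-1$ units left, and this customer pays at least $r_2$. So we lose at most $r_2\mathbf 1(A^{1,2}<x)$.

Both new policies are feasible: they simulate $\sigma$ on the information observed so far, and they refuse Class 1 only when out of stock. Taking expectations and using (4) gives (6). **Q.E.D.**

The next lemma says that the value of $\tilde\pi$ is no farther below the optimal value than the clairvoyant value is above it.

**Lemma 2.** *If (6) holds at every active state, then $H+U\ge 2V$ at every state.*

*Proof.* We use backward induction on $t$. All three values vanish after period $T$. For an allowed decision $\alpha$ in period $t$, each of $H_\alpha,U_\alpha,V_\alpha$ is the current revenue plus the expectation of the corresponding value at the next state. The induction hypothesis therefore gives
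$$H_\alpha+U_\alpha\ge 2V_\alpha .$$
At a passive state this is the claim. At an active state, put $\bar V=\theta V_1+(1-\theta)V_0$. By (5) and (6),
$$V_0-\bar V=\theta(V_0-V_1)\le z,\qquad V_1-\bar V=(1-\theta)(V_1-V_0)\le z,$$
so $V\le\bar V+z$ by (1). Using (3) and $U=\theta U_1+(1-\theta)U_0$, we obtain
$$H+U=\theta\,(H_1+U_1+a)+(1-\theta)(H_0+U_0+b)\ \ge\ 2\bar V+2z\ \ge\ 2V.$$
**Q.E.D.**

The inequality of Lemma 2 can be written as $H-U\le 2(H-V)$. In period 1, the expectations of $H-U$ and $H-V$ are the expected regrets of $\tilde\pi$ and $\pi^o$. Lemmas 1 and 2 thus prove the main theorem of [5].

**Theorem 1.** *In every instance of the two-class model of §2,*
$$\mathbb E[\mathcal R(\tilde\pi)]\le 2\,\mathbb E[\mathcal R(\pi^o)].$$

**Example 1.** The factor 2 cannot be improved for $\tilde\pi$. Take $M=1$, $T=2$, $r_1=2$ and $r_2=1$. A Class-2 customer arrives in period 1. In period 2, a Class-1 customer arrives with probability $p\in(0,1/2]$, and otherwise nobody arrives. Then $a=p$ and $b=\theta=1-p$. The expected regrets of $\tilde\pi$ and $\pi^o$ are $2p(1-p)$ and $p$, and their ratio tends to 2 as $p\to0$. □

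## 5. Multi-Class Extension with Fairness

Now let there be $I$ classes with fares $r_1\ge\cdots\ge r_I\ge0$. The rest of the model is unchanged, except that feasible policies, including $\pi^o$, must be fair in the sense of [5].

**Definition 1.** A sequence of decisions is *fair* if, among the decisions made with stock on hand, Class 1 is never rejected, and there are no classes $i<k$ such that a Class-$i$ customer is rejected and a Class-$k$ customer is accepted, in either order. A policy is fair if its decisions are always fair.

### 5.1. Extended Regret-Parity Policy

A decision is allowed if the stock permits it and it keeps the sequence fair. The hindsight values $W^*$ and $W^*_\alpha$ are taken over fair continuations, so that a forced decision carries no regret, as in [5, §5.1]. This does not change the benchmark $W(\pi^*)$: serving the $M$ highest fares is fair when ties are broken by class index and then by arrival time.

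The quantities $a$ and $b$ are defined by (2), which is the expected form of [5, (21)–(22)]. The policy $\tilde\pi$ is again defined by (5).

### 5.2. Performance Analysis

Equations (1) and (3) still hold. The proof of Lemma 2 does not use the number of classes or the formulas (4), so it applies unchanged. It remains to supply its hypothesis, which we do in the Appendix.

**Lemma 3.** *The inequalities (6) hold at every active state of the multi-class model with fairness.*

Lemmas 2 and 3 give the second theorem of [5].

**Theorem 2.** *In every instance of the multi-class model with fairness, where $\pi^o$ is an optimal fair policy,*
$$\mathbb E[\mathcal R(\tilde\pi)]\le 2\,\mathbb E[\mathcal R(\pi^o)].$$

## 6. Conclusion

Both guarantees follow from one local fact, inequality (6): the cost of a decision to an optimal policy is at most its expected regret in hindsight. The multi-class problem without fairness, raised in [5], is not settled here. Our multi-class exchange argument uses fairness in an essential way.

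## References

[1] Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. *Proceedings of the 19th International Conference on Machine Learning*. 267–274.

[2] Levi, R., M. Pál, R. O. Roundy, D. B. Shmoys. 2007. Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research* **32**(2) 284–302.

[3] Truong, V.-A. 2014. Approximation algorithm for the stochastic multiperiod inventory problem via a look-ahead optimization approach. *Mathematics of Operations Research* **39**(4) 1039–1056.

[4] Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* **67**(3) 1368–1391. arXiv:1901.05028.

[5] Zhang, H., C. Shi, C. Qin, C. Hua. 2016. Stochastic regret minimization for revenue management problems with nonstationary demands. *Naval Research Logistics* **63**(6) 433–448.

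[6] Zhang, J. 2026. Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

## Appendix: The Exchange Argument under Fairness

*Proof of Lemma 3.* Let the current customer be of Class $j$. Since the state is active, $j\ge2$, no class $i<j$ has been rejected, and no class $k>j$ has been accepted. Fix $\alpha\in\{0,1\}$, and let $\sigma$ be a fair policy that takes decision $\alpha$ now and attains $V_\alpha$. Let $s>t$ be the first period, if any, in which $\sigma$ has stock and takes decision $1-\alpha$ on a Class-$j$ customer.

Define a policy $\sigma'$ that takes decision $1-\alpha$ now and then, while its stock lasts, acts as follows. It accepts all classes $i<j$ and rejects all classes $k>j$. On Class $j$ it takes decision $\alpha$ up to and including period $s$, and copies $\sigma$ afterwards. This policy is fair and uses no future information.

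Let $w$ and $w'$ be the revenues of $\sigma$ and $\sigma'$ over $[t,T]$. We claim that on every sample path
$$w'\ge w\qquad\text{or}\qquad w'=W^*_{1-\alpha}. \tag{7}$$
Since $w\le W_\alpha^*$, the claim implies $w-w'\le (W^*_\alpha-W^*_{1-\alpha})^+$. Taking expectations for $\alpha=0$ and $\alpha=1$ then gives (6). There are three cases.

**Case 1.** *Period $s$ exists.* Then $\sigma$ both accepts and rejects Class $j$ with stock on hand. By fairness, it accepts all classes $i<j$ and rejects all classes $k>j$ while its stock lasts. So $\sigma'$ makes the same decisions as $\sigma$, with those of periods $t$ and $s$ exchanged. The stock suffices for this exchange because $\sigma$ still has a unit in period $s$. Hence $w'=w$.

**Case 2.** *Period $s$ does not exist and $\alpha=0$.* Let $S$ be the set of later customers of classes $i<j$. After its current sale, $\sigma'$ serves $S$ in order of arrival and serves nobody else. The policy $\sigma$ rejects every Class-$j$ customer, so by fairness it sells only within $S$.

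If $\sigma'$ serves all of $S$, then $w'\ge w$. Otherwise, $\sigma'$ spends all its remaining stock on an initial segment of $S$. Any fair continuation after an acceptance also serves an initial segment of $S$, and its other sales have fares at most $r_j$. Every fare in $S$ is at least $r_j$, so no such continuation earns more. Hence $w'=W_1^*$.

**Case 3.** *Period $s$ does not exist and $\alpha=1$.* Let $S$ be the set of later customers of classes $i\le j$. Again $\sigma'$ serves $S$ in order of arrival and serves nobody else.

If $\sigma'$ serves all of $S$, then $w'=W_0^*$, because after a rejection fairness forbids any sale outside $S$. Otherwise, $\sigma'$ spends all its stock on an initial segment of $S$. While its stock lasts, $\sigma$ accepts Class $j$, and so by fairness it accepts every member of $S$. Thus it serves an initial segment of $S$, and its other sales, including the current one, have fares at most $r_j$. Every fare in $S$ is at least $r_j$, so $w'\ge w$.

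This proves (7). **Q.E.D.**
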